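# The query complexity of maximizing a random pseudo-Boolean function with $m$ Fourier coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-Boolean function of bounded degree with $n$ variables and $m\ge n$ non-zero Fourier coefficients can be reconstructed from $O(m)$ evaluations. We ask how well it can be maximized with fewer. We treat homogeneous functions of fixed degree $k$ with a uniformly random support, independent Gaussian coefficients and $m/n\to\infty$. Running time is not restricted.

The best attainable value is a step function of the number $T$ of evaluations. For each $1\le d<k$ there is a constant $E_d$, independent of $m$, such that the best value tends to $E_d$ whenever $n^d\ll T\ll\min(n^{d+1},m)$. Arbitrary adaptive linear queries do no better, even if the support is known. We characterize $E_d$ variationally and find its limit in closed form as $k\to\infty$ with $d/k$ convergent.

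For $k\ge3$, every $E_d$ is smaller than the maximum. Hence coming close to the maximum takes $\Theta(m)$ evaluations, the same order as finding all the coefficients.

*Keywords:* Combinatorial search; Pseudo-Boolean function; Fourier coefficient; Linkage discovery; Black-box optimization; Spin glass

## 1. Introduction

### 1.1. Maximization problem

Choi and Kim [7] found the optimal number of additive queries for reconstructing a graph. They deduced that the $m$ non-zero Fourier coefficients of a 2-bounded pseudo-Boolean function can be found with $O(\frac{m\log n}{\log m})$ evaluations, under mild conditions on $m$ and the coefficients. Bshouty and Mazzawi [4] proved the same bound, non-adaptively, for arbitrarily weighted hypergraphs of constant rank. For $m\ge n$ the bound is $O(m)$.

One motivation for this work is linkage discovery [12], where the coefficients are sought in order to maximize the function. This raises two questions. Must an optimizer pay the full price of reconstruction? If it pays less, what value can it reach? We answer both for the following random instances. Throughout, $k\ge2$ is fixed, $m=m(n)\le\binom nk$ and $m/n\to\infty$.

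**Problem 1** *(Maximization).*

INPUT: an oracle for $f(x)=m^{-1/2}\sum_{e\in\mathcal E}G_e\prod_{i\in e}x_i$ on $\{\pm1\}^n$, where
- the support $\mathcal E$ is a uniformly random family of $m$ subsets of $[n]$ of size $k$
- the $G_e$ are independent $N(0,1/n)$ variables

OUTPUT: a point $\sigma\in\{\pm1\}^n$ with $f(\sigma)$ as large as possible

With this scaling, $\max f$ converges in probability to the ground-state energy $\mathrm{OPT}_k\le\sqrt{2\ln2}$ of the Ising $k$-spin model ([2] and Lemma 3.1 below).

A *linear query* returns a chosen linear combination of the $G_e$. Evaluations, partial derivatives, additive queries and cross-additive queries are all linear queries. Algorithms may be adaptive and randomized, and only their queries are counted. "With high probability" means with probability $1-o(1)$, and $a\ll b$ means $a=o(b)$.

The constants $E_d=E_{k,d}$ below depend only on $k$ and $d$. They are defined in Section 1.2.

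**Theorem 1.1.** *Let $1\le d<k$, $m\gg n^d$ and $\varepsilon>0$.*

(i) *There is an algorithm using $O(n^d)$ evaluations in $O(1)$ rounds whose output satisfies $f(\sigma)\ge E_d-\varepsilon$ with high probability. The implied constants depend only on $k$ and $\varepsilon$.*

(ii) *If $T\ll\min(n^{d+1},m)$, then every algorithm using $T$ linear queries has $f(\sigma)\le E_d+\varepsilon$ with high probability, even if it is given $\mathcal E$.*

We put $E_0=0$, since $o(n)$ queries yield only $o(1)$ (Section 2). Thus, if $E_{d-1}<E<E_d$ and $m\gg n^d$, reaching the value $E$ takes $\Theta(n^d)$ evaluations. On each plateau, sparsity gives no advantage. The next theorem shows that all the plateaus lie below the maximum.

**Theorem 1.2.** *For every $k\ge3$ there is $c_k>0$ such that $E_d\le\mathrm{OPT}_k-c_k$ for all $d<k$. If $m\gg n$ and $0<\varepsilon<c_k$, the number of evaluations needed to reach $\mathrm{OPT}_k-\varepsilon$ with high probability is $\Theta(m)$.*

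For large $k$ the plateaus approach an explicit curve. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$.

**Theorem 1.3.** *If $k\to\infty$, $1\le d<k$ and $d/k\to\alpha\in[0,1]$, then*
$$E_{k,d}\to\sqrt{2\,h\Big(\frac{1-\sqrt{1-\alpha}}2\Big)}.$$

For example, when $k$ is large and $m$ is large enough, about $n^{k/2}$ evaluations give about 77.5% of the maximum. The number of distinct plateaus tends to infinity with $k$. Table 1 collects the results.

**Table 1.** Best asymptotic value in Problem 1 for $m\gg n$.

| number of queries | best value |
|---|---|
| $T\ll n$ | $0$ |
| $n^d\ll T\ll\min(n^{d+1},m)$ | $E_d$ |
| $T\ll m$, with $k\ge3$ | at most $\mathrm{OPT}_k-c_k$ |
| $T\ge Cm$, with $C=C(k)$ | $\mathrm{OPT}_k$, by [4] |

### 1.2. The constants $E_d$

On $\mathbb R^N$ we use the inner product $\langle x,y\rangle=\frac1N\sum x_iy_i$ and its norm $\|\cdot\|$. For a partition $\mathcal P$ of $[N]$, let $\sigma_{\mathcal P}$ be obtained from $\sigma$ by averaging over each cell.

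A *schedule* on $[N]$ consists of $\sigma\in\{\pm1\}^N$ and partitions $\mathcal P_1,\dots,\mathcal P_r$, each refining the previous one. It has *size at most $L$* if $r\le L$ and $\mathcal P_r$ has at most $L$ cells. Let $\mathcal P_{r+1}$ be $\mathcal P_r$ split by the sign of $\sigma$, and put
$$x_0=0,\quad x_j=\sigma_{\mathcal P_j},\quad u_j=x_{j+1}-x_j,\quad q_j=\|x_j\|^2,\quad\Delta_j=\|u_j\|^2=q_{j+1}-q_j.$$
So a schedule is a path from $0$ to $x_{r+1}=\sigma$ with orthogonal steps.

For $1\le j\le r$, let $U_j$ be the set of vectors obtained from $u_j$ by permuting coordinates within the cells of $\mathcal P_j$. Let $\xi(t)=t^k$, and let $\xi_j$ be its Taylor polynomial of degree $d$ at $q_j$; thus $\xi_0=0$. Define
$$\psi_j(\rho)=\xi_j(q_j+\rho)-\xi_j(q_j)-\xi_{j-1}'(q_j)\,\rho .$$
Let $\Gamma_j$ be the expected maximum of the centered Gaussian field on $U_j$ with covariance $\psi_j(\langle u,u'\rangle)/N$. This is the ground-state energy of a spin glass of degree $d$. The *value* of the schedule is $\sum_{j=1}^r\Gamma_j$, and
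$$E_d=\sup_L\ \limsup_{N\to\infty}\ \max\{\text{value of a schedule on }[N]\text{ of size at most }L\}.$$

The algorithm of Theorem 1.1(i) follows a schedule. At each stage it estimates the degree-$d$ Taylor polynomial of $f$ and searches $U_j$ exhaustively. Part (ii) extracts a schedule from an arbitrary algorithm.

### 1.3. Related problems

Work on learning sparse pseudo-Boolean functions, from [7,12] to the recent [9], concerns recovering the coefficients. Its counting lower bounds do not settle our question, since a maximizer has only $n$ bits.

For $m=\binom nk$, Problem 1 is the optimization of a mean-field spin glass. Subag [19], Montanari [17] and El Alaoui, Montanari and Sellke [8] gave efficient algorithms that move outward in orthogonal steps. Our schedules come from this idea, and $E_1$ is a discrete counterpart of the control problem in [8]. Huang and Sellke proved a sharp limit for Lipschitz algorithms in even models [13], and limits for low-degree polynomial algorithms [15]. These results restrict the stability or the form of the algorithm, whereas we restrict only its number of queries. Addario-Berry and Maillard [1] found a sharp query threshold for the continuous random energy model, where the search space is a given tree.

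Several of our tools have earlier sources.

- The covering argument in Lemma 4.1 follows Latała [16].
- Lemma 4.2 is an energy increment argument in the style of Frieze and Kannan [10].
- The principle that an adaptively chosen point has only a few atypical directions appears in [20,14].
- Lemma 6.2 adapts Chatterjee's proof of disorder chaos [6].
- Corollary 2.3 is a form of the interpolation of Guerra and Toninelli [11].

### 1.4. Organization

Section 2 collects Gaussian inequalities, and Section 3 gives basic properties of supports and schedules. Section 4 proves a regularity lemma for query spaces. We prove Theorem 1.1(ii) in Section 5 and Theorem 1.1(i) in Section 6. Theorems 1.2 and 1.3 are proved in Section 7.

The letters $C,c$ denote positive constants depending only on $k$.

## 2. Gaussian inequalities

We use Gaussian concentration, isoperimetry, interpolation and the Sudakov–Fernique inequality in their standard forms. We also use the following results.

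**Theorem 2.1.**

(i) (Chatterjee [5]) *If the covariances of two centered Gaussian vectors of length $M$ differ entrywise by at most $\gamma$, their expected maxima differ by at most $2\sqrt{\gamma\ln M}$.*

(ii) (Talagrand [21], in the dual form of [3]) *If $g\sim N(0,1)$ and $F$ is Lipschitz, then $\mathbb E\exp(\inf_s\{F(g-s)+s^2/2\})\le\exp(\mathbb EF(g))$.*

(iii) (Talagrand's positivity principle [18]) *For each $\varepsilon>0$ there is $v$ with the following property. The unit sphere of any dimension carries a random function $g$, a mixture of centered Gaussian fields of variance at most $v^2$, such that for every probability measure $\nu$, two independent samples from the measure proportional to $e^g d\nu$ have inner product at most $-\varepsilon$ with probability at most $\varepsilon$, on average over $g$.*

Let $G\sim N(0,I_m/n)$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and $\Pi_K$ for orthogonal projection onto $K$.

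Suppose adaptively chosen linear queries span $K$, and let $\mathcal F$ be their history. After the queries are orthonormalized, the answers are independent $N(0,1/n)$ variables. Given $\mathcal F$, the vector $\Pi_KG$ is known and $G-\Pi_KG\sim N(0,\Pi_{K^\perp}/n)$. In particular, $T$ queries give $f(\sigma)\le|\Pi_KG|+o(1)\le\sqrt{T/n}+o(1)$ with high probability. For a fixed vector $z$, the exponential martingale gives
$$\Pr[\,z\cdot\Pi_KG\ge y,\ |\Pi_Kz|\le a\,]\le e^{-ny^2/2a^2}.\tag{1}$$

The next corollary says that atypical information in the answers can be undone by a short shift.

**Corollary 2.2.** *For Lipschitz $F:\mathbb R^m\to\mathbb R$,*
$$\mathbb E\exp\Big(n\inf_{S\in\mathbb R^m}\big\{\mathbb E[F(G-S)\mid\mathcal F]+|S|^2/2\big\}\Big)\le e^{n\mathbb EF(G)}.$$

*Proof.* Let $K_t$ and $\mathcal F_t$ be the span and history after $t$ queries. Let $Z_t$ be the infimum at that time, restricted to $S\in K_t$, and take a minimizer $S$. Let $v\perp K_t$ be the next unit query, and put $F_1(y)=\mathbb E[F(G-S)\mid\mathcal F_t,\ G\cdot v=y]$. The shifts $S+sv$ show that
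$$Z_{t+1}\le|S|^2/2+\inf_s\{F_1(G\cdot v-s)+s^2/2\}.$$
By Theorem 2.1(ii), rescaled to variance $1/n$, the process $e^{nZ_t}$ is a supermartingale. Finally, $Z_0=\mathbb EF(G)$. □

**Corollary 2.3.** *Let $U\subset\mathbb R^N$ consist of at most $L^N$ vectors of a common norm at most $1$. Let $Y,Y'$ be centered Gaussian fields on $U^t$ with equal variances. Suppose that for any two points, with overlaps $\rho_1,\dots,\rho_t$ in the $t$ blocks,*
$$tN(\operatorname{Cov}Y-\operatorname{Cov}Y')\le\frac Ct\sum_i\max(-\rho_i,0).$$
*Then $\mathbb E\max Y\ge\mathbb E\max Y'-\varepsilon$ for all $t$ and all $N\ge N_0(C,L,\varepsilon)$.*

*Proof.* Put $Y_s=\sqrt s\,Y+\sqrt{1-s}\,Y'$ with $Y,Y'$ independent. Give each block an independent perturbation $g_i$ from Theorem 2.1(iii), with parameter $\varepsilon'$. Consider
$$\frac1{\beta tN}\,\mathbb E\ln\sum_{U^t}\exp\Big(\beta tNY_s+\sum_ig_i\Big).$$
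This is within $(\ln L+v^2/N)/\beta$ of $\mathbb E\max Y_s$. Its derivative in $s$ is $-\beta/2$ times the mean of $tN(\operatorname{Cov}Y-\operatorname{Cov}Y')$ over two Gibbs samples. Apply positivity to each block, conditionally on all the other randomness. The derivative is then at least $-C\beta\varepsilon'$. Choose $\beta$, then $\varepsilon'$, then $N_0$. □

## 3. Supports and schedules

A *tensor* is a real function on $[n]^k$, and the inner product of two tensors is the average of their product. A tensor is *simple* if it equals $y_1\otimes\dots\otimes y_k$ with all $y_i\in[-2,2]^n$.

Order the elements of each $e\in\mathcal E$ at random, and define
$$\varphi(X)=m^{-1/2}(X(e))_{e\in\mathcal E}\in\mathbb R^m,\qquad f(X)=G\cdot\varphi(X).$$
Then $f(x)=f(x^{\otimes k})$. The *dense model* is the centered Gaussian linear functional $H$ on tensors with covariance $\langle X,X'\rangle/n$. We write $H(x)=H(x^{\otimes k})$.

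**Lemma 3.1.** *The following hold with high probability.*

(i) *$\varphi(X)\cdot\varphi(X')=\langle X,X'\rangle+o(1)$, uniformly over simple $X,X'$.*

(ii) *Suppose $T+n^d\ll\min(n^{d+1},m)$. For every set $I$ of more than $d$ positions, the fraction of pairs $(e,e')\in\mathcal E^2$ that agree on $I$ is $o(1/(T+n^d))$.*

(iii) *For fixed $0<\gamma\le1$, every simple $X$ satisfies $|f(X)|\le C\sqrt{\ln(2/\gamma)}\,(\|X\|+\gamma)$.*

*Proof.* (i) By multilinearity, it suffices to estimate $\frac1m\sum_e\prod_iy_i(e_i)$ for the $2^{kn}$ tuples of sign vectors. Apply Hoeffding's inequality to the orderings and to the sample $\mathcal E$. A union bound gives error $O(\sqrt{n/m}+1/n)$.

(ii) The expected fraction is at most $1/m+2n^{-d-1}$. Use Markov's inequality.

(iii) A union bound over sign vectors and multilinearity give $|f(X)|\le C$ for all simple $X$. So rounding the factors toward zero to multiples of $\gamma$ changes $f(X)$ and $\|X\|$ by at most $C\gamma$. Now use (i) and a union bound over the at most $(5/\gamma)^{kn}$ rounded tensors. □

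From now on we fix a support satisfying (i), and also (ii) when its hypothesis holds. By Theorem 2.1(i) and concentration, $\max f$ and $\max H$ over $\{\pm1\}^n$ have the same limit $\mathrm{OPT}_k$.

A list of vectors *catches $v$ at level $b$* if $|\langle v,w\rangle|\ge b$ for some $w$ in the list.

**Lemma 3.2.** *Fix $0<\zeta\le1\le\Lambda$ and put $b=c\zeta^3/\Lambda^2$. For large $n$, each of the following sets is caught at level $b$ by a list of $O(1/b)$ vectors in $[-2,2]^n$.*

(i) *For a given $S$ with $|S|\le\Lambda$: all factors of simple tensors $X$ with $|S\cdot\varphi(X)|>\zeta$.*

(ii) *For $k-1$ given factors: all $v$ that complete them to a simple $X$ with $|f(X)|>\zeta$. Here we assume Lemma 3.1(iii) with $\gamma=\sqrt b$.*

*Proof.* Fix the position of the factor. Repeatedly add to the list a member that is not yet caught. Suppose this produces $l=\lceil1/b\rceil$ vectors, with corresponding tensors $X_1,\dots,X_l$. Their pairwise inner products are at most $Cb$ in absolute value. So every signed average $\bar X$ satisfies $\|\bar X\|^2\le Cb$ and $|\varphi(\bar X)|^2\le Cb$.

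In (i), a suitable choice of signs gives $\zeta<S\cdot\varphi(\bar X)\le C\Lambda\sqrt b$. In (ii), $\bar X$ is simple, so $\zeta<C\sqrt{b\ln(2/b)}$. Both are false if $c$ is small. □

We always stop this procedure after $l$ steps, so the lists are defined even when the assumptions fail.

**Expansion along a schedule.** Expand $(x+u)^{\otimes k}$ into $2^k$ terms. Let $\tau(x,u)$ be the sum of the terms with at most $d$ factors $u$, and let $R(x,u)$ be the sum of the rest.

Let $J(\mathcal P)$ be the span of the product tensors in which at least $k-d$ factors are constant on the cells of $\mathcal P$. It has dimension $O(n^d)$ if the number of cells is bounded. It contains $\tau(x,u)$ whenever $x$ is constant on the cells. We set $J(\mathcal P_0)=0$.

For stage $j\ge1$ of a schedule, write
$$\tau(x_j,u)=x_j^{\otimes k}+A_j(u)+B_j(u)+D_j(u).$$
Here $D_j$ collects the terms with between $2$ and $d$ factors $u$. The terms with one factor $u$ are expanded further using $x_j=x_{j-1}+u_{j-1}$. Those with fewer than $d$ factors $u_{j-1}$ form $A_j$, and the others form $B_j$. Thus $A_j$ is the part of the gradient that was already visible at the previous stage.

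For $u,u'\in U_j$, orthogonality of the steps gives
$$A_j(u)\in J(\mathcal P_{j-1}),\quad B_j(u)\perp J(\mathcal P_{j-1}),\quad B_j(u)\perp D_j(u'),\quad R(x_j,u)\perp J(\mathcal P_j),\tag{2}$$
$$\langle B_j(u)+D_j(u),\,B_j(u')+D_j(u')\rangle=\psi_j(\langle u,u'\rangle).\tag{3}$$
In particular, $\psi_j$ has non-negative coefficients. Summing over the stages,
$$\sigma^{\otimes k}=\sum_{j=1}^r(A_j+B_j+D_j)(u_j)+\sum_{j=0}^rR(x_j,u_j).\tag{4}$$

Put $w_j=\mathbb E\max_{u\in U_j}\langle z,u\rangle$, where $z$ has independent standard normal entries.

**Lemma 3.3.** (i) *If the polynomial $\psi$ has non-negative coefficients, the field on $U_j$ with covariance $\psi(\langle u,u'\rangle)/n$ has expected maximum at most $\sqrt{\psi'(\Delta_j)}\,w_j$.*

(ii) *Let $\omega$ be uniform in $[n]$ and $M_j=x_j(\omega)$. There is a filtration $(\mathcal F_j)_{j\ge1}$ making $(M_j)$ a martingale, together with standard normal variables $Z_j$, such that $Z_j$ is $\mathcal F_{j+1}$-measurable and independent of $\mathcal F_j$, and $\mathbb EZ_jM_i=w_j$ for $i>j$. In particular $\sum w_j^2\le1$.*

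*Proof.* (i) Use $\psi(\Delta_j)-\psi(\rho)\le\psi'(\Delta_j)(\Delta_j-\rho)$ for $|\rho|\le\Delta_j$, and the Sudakov–Fernique inequality.

(ii) For each $j$ take an independent $z$. Among the permutations preserving the cells of $\mathcal P_j$, choose a uniformly random maximizer $\pi$ of $\langle z\circ\pi,u_j\rangle$. Put $Z_j=z(\pi(\omega))$.

Given the $\mathcal P_j$-cell of $\omega$, the variable $Z_j$ is standard normal. Given $\omega$, its law depends only on the $\mathcal P_{j+1}$-cell. So we may let $\mathcal F_j$ be generated by the $\mathcal P_j$-cell and $Z_1,\dots,Z_{j-1}$. The last claim is Bessel's inequality. □

## 4. A regularity lemma for query spaces

In this section $T+n^d\ll\min(n^{d+1},m)$. A subspace of $\mathbb R^m$ is *small* if its dimension is $O(T+n^d)$. We show that a small subspace sees $\sigma^{\otimes k}$ only through its degree-$d$ Taylor expansion at a center that is cheap to describe.

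A *test* is a pair $(w,b)$ with $w\in[-2,2]^n$ and $0<b\le1$. A vector $v$ *fails* it if $|\langle v,w\rangle|\ge b$.

**Lemma 4.1.** *For $\eta,\kappa\in(0,1)$ there is $b_0>0$ with the following property. Let $K$ be small, $x\in[-1,1]^n$, and $I_0\subseteq[k]$ with $|I_0|>d$. Let $X(v)$ be the tensor with factor $v$ in the positions $I_0$ and $x$ elsewhere. There is a family of tests with all $b\ge b_0$ and*
$$\sum_{(w,b)}e^{-\kappa b^2n}=o(1)$$
*such that every $v\in[-2,2]^n$ with $\|v\|\le1$ and $|\Pi_K\varphi(X(v))|>\eta$ fails one of them.*

*Proof.* For $I\subseteq I_0$, replace the factors in $I_0\setminus I$ by independent uniform sign vectors, and apply $\varphi$. This gives a random vector $\Phi_I(v)$. We regard it as an element of the Hilbert space with inner product $\mathbb E[S\cdot S']$. Let $N_I(v)$ be the norm of $\Pi_K\Phi_I(v)$ in that space. We prove the statement for $N_I$ and every $\eta$ by induction on $|I|$. The case $I=I_0$ is the lemma.

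Suppose $I=\emptyset$. The second moment matrix $\Sigma$ of $\Phi_\emptyset$ has entries at most $1/m$ in absolute value, and they vanish unless $e,e'$ agree on $I_0$. By Lemma 3.1(ii),
$$N_\emptyset^2=\operatorname{tr}(\Pi_K\Sigma)\le\sqrt{\dim K\cdot\operatorname{tr}\Sigma^2}=o(1).$$
So no tests are needed.

Now suppose $I\ne\emptyset$. Let $b$ be the level in Lemma 3.2 for $\zeta=\eta^2/2$ and $\Lambda=2$. Put $\varepsilon=\kappa b^2/2k$, and define $\eta_1$ by $2^k\varepsilon^{-k}\eta_1^2=\eta^2/32$. Include the tests for all proper subsets of $I$ with accuracy $\eta_1$. It remains to treat the vectors $v$ that pass these tests.

Let $g_i$, $i\in I$, have independent $N(0,1/\varepsilon)$ entries, and put $v+g_i$ in position $i$. By multilinearity, the mean squared change in $\Pi_K\Phi_I(v)$ is
$$\sum_{I'\subsetneq I}\varepsilon^{-|I\setminus I'|}N_{I'}(v)^2\le\eta^2/32.$$
So the perturbed point lies within $\eta/4$ of $\Pi_K\Phi_I(v)$ with probability at least $1/2$.

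The density of $(v+g_i)_{i\in I}$ relative to $(g_i)_{i\in I}$ has second moment at most $e^{k\varepsilon n}$. By Cauchy–Schwarz, the point formed from the $g_i$ alone lies in the same ball with probability at least $\frac14e^{-k\varepsilon n}$. The law of that point does not depend on $v$. Hence at most $4e^{k\varepsilon n}$ of these balls can be disjoint. It follows that the points $\Pi_K\Phi_I(v)$ are covered by that many balls of radius $\eta/2$, with centers $S$ among these points. The centers have norm at most $2$.

If $N_I(v)>\eta$, the center $S$ of its ball satisfies $\mathbb E[S\cdot\Phi_I(v)]>\eta^2/2$. The proof of Lemma 3.2(i) applies in our Hilbert space, since its estimates hold for every value of the sign vectors. So for each $S$, all such $v$ are caught at level $b$ by $O(1/b)$ vectors. The resulting tests have total weight $O(b^{-1})e^{k\varepsilon n-\kappa b^2n}=o(1)$. □

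**Lemma 4.2** *(Regularity).* *Fix $\eta,\kappa\in(0,1)$. Let $\mathcal P$ have a bounded number of cells, and consider its refinements $\mathcal Q$ that split each cell into at most $\lceil C/\eta\rceil$ parts. Assign to each $\mathcal Q$ a small subspace $K(\mathcal Q)$ and a list $\mathcal L(\mathcal Q)$ of $n^{O(1)}$ vectors in $[-2,2]^n$. For large $n$, there is a family of at most $e^{\kappa n}$ such refinements in which every $\sigma\in\{\pm1\}^n$ has a member $\mathcal Q$ with*
$$\big|\Pi_{K(\mathcal Q)}\varphi\big(R(\sigma_{\mathcal Q},\sigma-\sigma_{\mathcal Q})\big)\big|\le\eta,\qquad|\langle\sigma-\sigma_{\mathcal Q},w\rangle|<\eta\quad\text{for all }w\in\mathcal L(\mathcal Q).$$

*Proof.* Put $\eta_0=c\eta$ and $\kappa_0=\kappa/17$. Given $\sigma$, we maintain a partition $\mathcal R$, initially $\mathcal P$. Put $x=\sigma_{\mathcal R}$ and $v=\sigma-x$. Let $\mathcal Q$ be $\mathcal P$ split according to the value of $\lfloor x_i/\eta_0\rfloor$.

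Take the tests of Lemma 4.1 for $K(\mathcal Q)$, $x$, $\eta_0$, $\kappa_0$ and all $I_0$. Add the tests $(w,\eta_0)$ for $w\in\mathcal L(\mathcal Q)$. The total weight $\sum e^{-\kappa_0b^2n}$ is at most $1$.

If $v$ passes all the tests, stop. Since $\mathcal R$ refines $\mathcal Q$, the vectors $\sigma_{\mathcal Q}$ and $x$ differ by at most $\eta_0$ in each coordinate. Both conclusions follow if $c$ is small.

If $v$ fails $(w,b)$, round $w$ toward zero to multiples of $b/2$, obtaining $w'$. Refine $\mathcal R$ by the values of $w'$ and repeat. Since $|\langle v,w'\rangle|\ge b/2$ and $\|w'\|\le2$, the quantity $\|\sigma_{\mathcal R}\|^2$ increases by at least $b^2/16$. Thus $\sum b^2\le16$ along any run. The number of steps and the number of cells are therefore bounded.

It remains to count the runs. At each step $x$ has $n^{O(1)}$ possible values given $\mathcal R$, and these data determine the tests. Give a run the weight $\prod e^{-\kappa_0b^2n}$, which is at least $e^{-16\kappa_0n}$. The total weight of all runs is $n^{O(1)}$. So there are at most $n^{O(1)}e^{16\kappa_0n}\le e^{\kappa n}$ runs. □

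## 5. Limits of adaptive algorithms

We prove Theorem 1.1(ii). By conditioning on its random bits, we may assume the algorithm is deterministic. All estimates are uniform over algorithms.

For $1\le a<b\le r+1$, deleting $\mathcal P_{a+1},\dots,\mathcal P_{b-1}$ from a schedule *merges* the stages $a,\dots,b-1$ into one stage with step $x_b-x_a$. Let $w_{a,b}$ be the quantity $w$ for that stage.

**Lemma 5.1** *(Main lemma).* *Let $1/\theta\ge2$ be an integer and $r=\theta^{-6}$. There is $L$ such that, with high probability, the output $\sigma$ is the endpoint of a schedule with $r$ stages and size at most $L$ satisfying*

(i) *$f\big((A_j+B_j+D_j)(u_j)\big)\le\Gamma_j+C\theta^7$ for $1\le j\le r$;*

(ii) *$f(R(x_j,u_j))\le C\theta^3\sqrt{\ln(1/\theta)}$ for $0\le j\le r$;*

(iii) *$f(x_b)-f(x_a)\le\sqrt{\xi'(q_b)-\xi_{a-1}'(q_a)}\;w_{a,b}+C\theta^7$ for $1\le a<b\le r+1$.*

We first derive the theorem, in two cases.

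**Case 1.** $d\ge2$.

Use (4). At most $1/\theta$ indices have $\Delta_j>\theta$, and for these we apply (ii). For the others, $R(x_j,u_j)$ is a sum of at most $2^k$ simple tensors of norm at most $\Delta_j^{3/2}\le\sqrt\theta\,\Delta_j$. To these we apply Lemma 3.1(iii) with $\gamma=\theta^7$. Together with (i), this gives
$$f(\sigma)\le\sum_j\Gamma_j+C\sqrt{\theta\ln(1/\theta)}\le E_d+C\sqrt{\theta\ln(1/\theta)}+o(1).$$
Now take $\theta$ small.

**Case 2.** $d=1$.

Here $\Gamma_j=\sqrt{\xi'(q_j)-\xi'(q_{j-1})}\,w_j$. The remainders of short steps are no longer negligible, so we need one more lemma.

**Lemma 5.2.** *Consider a schedule with $p$ stages and numbers $0=s_0\le\dots\le s_p\le1$ with $s_i\le q_i+\theta$. Then*
$$\sum_i\sqrt{\xi'(s_i)-\xi'(s_{i-1})}\,w_i\le E_1+k\sqrt{2\theta}.$$

*Proof.* Replace $s_i$ by $\max(s_i-2\theta,0)$. Since $\xi'$ is convex, no coefficient increases. The sum of the squared coefficients decreases by at most $2k^2\theta$. As $\sum w_i^2\le1$, the left side decreases by at most $k\sqrt{2\theta}$. Now $q_i\ge s_i+\theta$ whenever $s_i>0$.

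Take $M_i,Z_i,\mathcal F_i$ from Lemma 3.3. Construct a Brownian motion $W$ whose normalized increment over $[\xi'(s_{i-1}),\xi'(s_i)]$ is $Z_i$, using independent bridges and an independent continuation. The new left side equals $\mathbb E[M_{p+1}W(\xi'(1))]$.

Let $\mathcal G_s$ be generated by $W$ up to time $\xi'(s)$ and by all $\mathcal F_i$ with $s_{i-1}\le s$. Later increments of $W$ are independent of $\mathcal G_s$. Let $Q(s)$ be the second moment of $\mathbb E[M_{p+1}\mid\mathcal G_s]$. Then $Q(s)\ge s+\theta$ for $s<s_p$, and $Q(s)=1$ otherwise. So the sequence $t_0=0$, $t_i=Q(t_{i-1})$ increases to $1$ in finitely many steps.

The martingale $M_i'=\mathbb E[M_{p+1}\mid\mathcal G_{t_{i-1}}]$ has second moments $t_i$, and
$$\mathbb E[M_{p+1}W(\xi'(1))]=\sum_i\sqrt{\xi'(t_i)-\xi'(t_{i-1})}\;\mathbb E[Z_i'(M_{i+1}'-M_i')].$$
Here $Z'_i$ is the normalized increment of $W$ over $[\xi'(t_{i-1}),\xi'(t_i)]$, which is independent of $\mathcal G_{t_{i-1}}$.

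Approximate this martingale in $L^2$ using nested finite sub-$\sigma$-fields. Realize their atoms as subsets of $[N]$ with asymptotically correct proportions. This gives schedules of bounded size. In each cell, sorting a Gaussian sample asymptotically attains the best coupling with a standard normal variable. Hence the values of these schedules are at least the displayed sum, up to an arbitrarily small error. The sum is therefore at most $E_1$. □

Divide the stages $1,\dots,r$ into blocks of $1/\theta$ consecutive stages. In each block mark a stage with the smallest $\Delta_j$. The marked stages have $\sum\Delta_j\le\theta$. Cutting after each marked stage gives segments of at most $2/\theta$ stages.

Merge every segment with $\sum\Delta_j\le\theta$ and apply (iii) to it. At most $2/\theta^2$ stages remain unmerged, and we apply (i) and (ii) to each of them. We also apply (ii) for $j=0$.

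If the $i$th stage of the merged schedule runs from $x_a$ to $x_b$, put $s_i=q_{b-1}\le q_a+\theta$. For an unmerged stage, the squared coefficient of $w$ is $\xi'(s_i)-\xi'(s_{i-1})$. For a merged stage it is larger by at most $k^2\Delta_{b-1}$. These excesses sum to at most $2k^2\theta$, so by Cauchy–Schwarz they contribute at most $k\sqrt{2\theta}$. Lemma 5.2 now gives $f(\sigma)\le E_1+C\sqrt\theta$. This proves Theorem 1.1(ii).

### Proof of Lemma 5.1

The schedule must depend on $\sigma$, which is known only at the end. We therefore define a small family of augmented query procedures, prove estimates for all of them, and then select one that fits $\sigma$.

**Parameters.** Put $\delta=\theta^3$ and $\zeta=\theta^7$. For $\eta>0$ put
$$L=\lceil C/\eta\rceil^r,\qquad\lambda=(\ln L+3)/\zeta,\qquad\Lambda=C\sqrt\lambda.$$
Since $\Lambda^2$ grows only logarithmically in $1/\eta$, we can fix $\eta\le\delta$ so that the level in Lemma 3.2 is at least $2\eta$. Finally put $\kappa=c\zeta^2/r$ with $c$ small.

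**Stage functions.** To stage $j$ of any schedule on $[n]$ of size at most $L$, associate
$$F(G)=\max\Big(0,\ \max_{u\in U_j}f\big(B_j(u)+D_j(u)\big)\Big),$$
and also the function obtained by adding $R(x_j,u)$ inside $f$. These *stage functions* are convex and $C$-Lipschitz, with mean at most $C$.

Given $\mathcal P_j$, there are only $n^{O(1)}$ choices for $(x_{j-1},x_j,U_j)$. So there are at most $L^nn^{O(1)}$ stage functions in all. By (3), Lemma 3.1(i), Theorem 2.1(i) and concentration, the first kind has mean $\Gamma_j+o(1)$. For the second kind, the covariance polynomial is $\xi(q_j+\rho)-\xi(q_j)-\xi_{j-1}'(q_j)\rho$. By Lemma 3.3(i), its mean is at most
$$\sqrt{\xi'(q_{j+1})-\xi'_{j-1}(q_j)}\;w_j+o(1).$$

Given a query history $\mathcal F$, let $S_F$ be the minimizer of $\lambda\mathbb E[F(G-S)\mid\mathcal F]+|S|^2/2$.

**Scripts.** A *script* consists of integers $0\le t_1\le\dots\le t_r\le T$ and indices $i_1,\dots,i_r\le e^{\kappa n}$. There are at most $e^{2r\kappa n}\le e^n$ scripts. Each script defines an adaptive query procedure, which starts from $K_0=0$ and the trivial partition $\mathcal P_0$. Round $j$ is as follows.

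1. Run the algorithm through its first $t_j$ queries. Let $K_j^-$ be the span of these queries and $K_{j-1}$. Let $\mathcal F_j^-$ be the history so far.

2. For each candidate refinement $\mathcal Q$ of $\mathcal P_{j-1}$, let $K(\mathcal Q)$ be the span of $K_j^-$, $\varphi(J(\mathcal Q))$ and query number $t_j+1$ of the algorithm, if there is one.

3. Let $\mathcal L(\mathcal Q)$ contain the list used in the previous round. For every possible $(x_{j-1},x_j,U_j)$ with $\mathcal P_j=\mathcal Q$, add the following lists from Lemma 3.2:
   - the lists for the two shifts $S_F$, computed from $\mathcal F_j^-$;
   - the list for the vector $\Pi_{K_j^-}\varphi(R(x_{j-1},u_{j-1}))$;
   - the lists for $f$ on each term of $A_j(\cdot)$.

4. Let $\mathcal P_j$ be member number $i_j$ of the family in Lemma 4.2, or the first member if there is no such index. Put $K_j=K(\mathcal P_j)$ and query a basis of it.

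All the data in steps 2 and 3 are determined by $\mathcal F_j^-$. For the last kind of list, this is because the terms of $A_j$ lie in $J(\mathcal P_{j-1})$. Thus, for a fixed script, $\mathcal P_j$ is $\mathcal F_j^-$-measurable.

**Estimates for all scripts.** Apply Corollary 2.2 to $\lambda F$. By Markov's inequality, the minimum defining $S_F$ is at most $\lambda(\mathbb EF+\zeta)$, except with probability $L^{-n}e^{-3n}$. So, with high probability, all scripts, rounds and stage functions satisfy
$$|S_F|\le\Lambda,\qquad\mathbb E[F(G-S_F)\mid\mathcal F_j^-]\le\mathbb EF+\zeta.$$
Given $\mathcal F_j^-$, only $n^{O(1)}$ stage functions belong to the selected partition $\mathcal P_j$. Each value $F(G-S_F)$ exceeds its conditional mean by $\zeta$ with probability at most $e^{-c\zeta^2n}$. By the choice of $\kappa$, with high probability
$$F(G-S_F)\le\mathbb EF+2\zeta\tag{5}$$
for all scripts, all rounds $j$ and all stage functions belonging to $\mathcal P_j$.

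**Selecting the script.** Let $\sigma$ be the output. In round $j$, take the largest $t_j\le T$ for which
$$|(\Pi_{K_j^-}-\Pi_{K_{j-1}})\varphi(\sigma^{\otimes k})|\le\delta.\tag{6}$$
Take $i_j$ so that $\mathcal P_j$ satisfies Lemma 4.2 for $\sigma$.

If $t_j<T$, then $K_j$ contains the next query, so $|\Pi_{K_j}\varphi(\sigma^{\otimes k})|^2$ exceeds its previous value by more than $\delta^2$. Since $|\varphi(\sigma^{\otimes k})|=1$ and $r\delta^2=1$, we have $t_r=T$.

**Proof of (i) and (iii).** Let $u=x_b-x_a$ with $a<b$. The lists are cumulative, so both $\sigma-x_a$ and $\sigma-x_b$ have inner product less than $\eta$ in absolute value with every vector in the list of round $a$. Hence that list does not catch $u$ at level $2\eta$.

By Lemma 3.2, $|f(A_a(u))|\le C\zeta$. Also $|S_F\cdot\varphi(X)|\le\zeta$ for every simple $X$ with a factor $u$, where $F$ is either stage function of the merged stage. So removing the shift in (5) changes the value at $u$ by at most $C\zeta$. The bounds on $\mathbb EF$ now give (i) and (iii).

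**Proof of (ii).** Let $j<r$ and $K=K_{j+1}^-$. We have $\varphi(\tau(x_j,\sigma-x_j))\in K_j$. So Lemma 4.2 and (6) give
$$|\Pi_K\varphi(R(x_j,\sigma-x_j))|\le\eta+\delta.$$
Put $S=\Pi_K\varphi(R(x_j,u_j))$. The difference $R(x_j,\sigma-x_j)-R(x_j,u_j)$ is a sum of at most $3^k$ simple tensors, each with a factor $\sigma-x_{j+1}$. This factor is not caught by the list for $S$. Therefore
$$|S|^2=S\cdot\varphi(R(x_j,u_j))\le|S|(\eta+\delta)+C\zeta,$$
which gives $|S|\le C\delta$. For $j=r$ take $K=K_r$; then $|S|\le\eta$ by Lemma 4.2.

Round $x_j$ and $u_j$ toward zero to multiples of $\delta$, and let $z$ be the image under $\varphi$ of the rounded remainder. Then $f(R(x_j,u_j))\le G\cdot z+C\delta$ and $|\Pi_Kz|\le C\delta$. We bound the known and unknown parts of $G\cdot z$ separately.

There are at most $(5/\delta)^{2n}$ rounded pairs. By (1) and a union bound over these pairs and the scripts, $z\cdot\Pi_KG\le C\delta\sqrt{\ln(1/\delta)}$ with high probability.

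For a fixed script, the history corresponding to $K$ leaves only $n^{O(1)}$ possibilities for $z$. When $j=r$, this uses the fact that $t_r=T$ and so the history determines $\sigma$. For each possibility, $z\cdot(G-\Pi_KG)>\zeta$ has conditional probability at most $e^{-c\zeta^2n}$. A union bound over the scripts proves (ii). □

## 6. Reaching $E_d$ with evaluations

We prove Theorem 1.1(i). We first analyze an ideal procedure in the dense model.

Given a schedule, the *walk* with parameter $\beta$ acts as follows. At stage $j$ it chooses $u\in U_j$ with probability proportional to $\exp(\beta nH(\tau(x_j,u)))$. It then applies to the schedule a permutation, fixed by some rule, that preserves the cells of $\mathcal P_j$ and takes $u_j$ to $u$.

**Lemma 6.1.** *For all $L$ and $\varepsilon>0$ there are $\beta,c_1>0$ such that the following holds for large $n$. Start the walk at stage $j\ge1$ of a fixed schedule on $[n]$ of size at most $L$. With probability at least $1-e^{-c_1n}$, its endpoint $\sigma'$ satisfies $H(\sigma')\ge\sum_{i\ge j}\Gamma_i-\varepsilon$.*

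The difficulty is that earlier choices bias the field at later stages. The next lemma shows that the bias does no harm. Fix a stage $j$, put $a=\psi_j'(0)$, and let $z$ be an independent vector of standard normal entries.

**Lemma 6.2.** *Fix $L,\varepsilon,\Lambda$. For large $n$ and any fixed schedule of size at most $L$, with probability at least $1-e^{-\Lambda^2n/2}$, every $g$ with $\|g\|\le\Lambda$ satisfies*
$$\mathbb E_z\max_{u\in U_j}\big[H(D_j(u))+\langle g,u\rangle+\sqrt a\langle z,u\rangle\big]\ge\Gamma_j-\varepsilon.$$

*Proof.* Write $Y(u)=H(D_j(u))$. Its covariance is $\psi(\langle u,u'\rangle)/n$ with $|\psi(\rho)|\le C\rho^2$. Take copies $Y^1,Y^2$ with correlation $t$, and independent $z^1,z^2$. Sample $u^i$ from the Gibbs measure proportional to $\exp(\beta n(Y^i(u)+\sqrt a\langle z^i,u\rangle))$, and put $\rho=\langle u^1,u^2\rangle$. We claim that
$$\mathbb E\rho^2\to0\quad\text{for every fixed }\beta\text{ and }t<1.\tag{7}$$

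At $t=0$ the two samples are independent and uniform on $U_j$. The bounded differences inequality for random permutations gives $\mathbb Ee^{\mu_0n\rho^2}\le2$ for an absolute constant $\mu_0>0$.

Take a second sample from each Gibbs measure, and let $\rho_{11}=\rho,\rho_{12},\rho_{21},\rho_{22}$ be the four cross overlaps. They have the same law. For $\mu\ge0$, interpolation and the rearrangement inequality give
$$\partial_t\mathbb Ee^{\mu n\rho^2}=\beta^2n\,\mathbb E\Big[e^{\mu n\rho^2}\sum_{i,l}(-1)^{i+l}\psi(\rho_{il})\Big]\le4C\beta^2\,\partial_\mu\mathbb Ee^{\mu n\rho^2}.$$
Follow the line $\mu=\mu_0-4C\beta^2t$. This shows that $\mathbb E\rho^2=O(1/n)$ at some fixed $t_0>0$.

By the Hermite expansion of $\mathbb E[u^1\otimes u^1\mid Y^1]$, the quantity $\mathbb E\rho^2$ is a power series in $t$ with non-negative coefficients of sum at most $1$. The bound at $t_0$ forces every coefficient to tend to $0$. This proves (7).

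Now, given $H$, sample $u$ using the field $\sqrt t\,Y+\sqrt{1-t}\,Y'+\sqrt a\langle z,\cdot\rangle$, where $Y'$ is an independent copy of $Y$. Take $\beta$ large and $t$ close to $1$. By (2), (3) and concentration, with high probability
$$\mathbb E[Y(u)+\sqrt a\langle z,u\rangle\mid H]\ge\Gamma_j-\varepsilon/2.$$
Two conditionally independent samples have the joint law considered in (7). Hence, also with high probability, $\|\mathbb E[u\mid H]\|=o(1)$ and $\|\mathbb E[D_j(u)\mid H]\|=o(1)$.

The set of functionals with these three properties has probability at least $1/2$. By Gaussian isoperimetry, with the stated probability $H=H^\circ+\langle S,\cdot\rangle$, where $H^\circ$ is in this set and $\|S\|\le\Lambda$. Use the sampling rule for $H^\circ$. The terms involving $S$ and $g$ have mean $o(1)$, and the lemma follows. □

*Proof of Lemma 6.1.* The walk has at most $e^{O(n)}$ possible states, with a constant depending on $L$. For a fixed state at stage $i$, we can write $H(A_i(u))=\langle g,u\rangle$, where $g$ is Gaussian with covariance at most $CI$. Choose $\Lambda$ large in terms of $L$. Then, except with exponentially small probability, $\|g\|\le\Lambda$ and Lemma 6.2 hold for all states simultaneously.

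The state at stage $i$ depends on $H$ only through its restriction to $J(\mathcal P_{i-1})$. Condition on this history and on the field $H(D_i(\cdot))$. By (2), $H(B_i(\cdot))$ still has the law of $\sqrt a\langle z,\cdot\rangle$. Hence, for any fixed $\varepsilon'>0$,
$$\max_{u\in U_i}H(\tau(x_i,u))\ge H(x_i)+\Gamma_i-\varepsilon'$$
except with exponentially small probability.

The sampled $u$ is within $(\ln(2L)+1)/\beta$ of this maximum, except with probability $e^{-n}$. By (2), $H(R(x_i,u))$ is conditionally a centered Gaussian of variance at most $1/n$. The same is true of $H$ at the fixed starting point. Sum over the stages, with $\varepsilon'$ small and $\beta$ large. □

*Proof of Theorem 1.1(i).* Choose $L$, a large $N$, and a schedule on $[N]$ of size at most $L$ with value at least $E_d-\varepsilon$. Repeat each coordinate $t=\lceil n/N\rceil$ times. The new sets of steps contain $U_j^t$, and the polynomials $\psi_j$ are unchanged.

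Each $\psi_j$ is convex on $[0,\Delta_j]$ and $C$-Lipschitz on $[-\Delta_j,\Delta_j]$. So Corollary 2.3 compares the new field with the average of $t$ independent copies of the old one. It shows that the new schedule has value at least $E_d-2\varepsilon$. Adding fewer than $N$ dummy variables preserves Lemma 3.1(i), so we may assume $n=tN$.

*The algorithm.* Fix $\gamma>0$. For each possible center $x$, fix $\ell=O(\gamma^{-2})$ sign vectors $s^1,\dots,s^\ell$ with
$$\Big\|\frac1\ell\sum_l(s^l)^{\otimes p}-x^{\otimes p}\Big\|\le\gamma\qquad(1\le p\le k).$$
They exist because independent random roundings of $x$ give mean squared error at most $1/\ell+O(1/n)$. Put $\hat\tau(x,u)=\frac1\ell\sum_l\tau(s^l,u)$. The algorithm runs the walk with $f(\hat\tau)$ in place of $H(\tau)$.

The function $u\mapsto f(\tau(s,u))$ is the degree-$d$ Taylor polynomial of $f$ at $s$. Since $f$ is multilinear, its coefficients are finite differences of $f$ within Hamming distance $d$ of $s$. For order two this is the four-evaluation identity of [7]. So each stage is one round of $O(n^d)$ evaluations.

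*Comparison with the ideal walk.* Put $v=E_d-4\varepsilon$. Let $Y$ list the values $H(\tau(x,u))$ over all states and steps, together with all the values $H(\sigma)$. Let $\hat Y$ list the corresponding values $f(\hat\tau(x,u))$ and $f(\sigma)$. By Lemma 3.1(i), their covariances differ by at most $C\gamma/n$ for large $n$. Define
$$Z(Y)=\sum_{\text{paths}}\Pr[\text{path}\mid Y]\;e^{\lambda n(v-Y_{\text{endpoint}})}.$$
By Lemma 6.1 and Cauchy–Schwarz, $\mathbb EZ(Y)\le e^{-\lambda\varepsilon n}+e^{-c_1n/2+C\lambda n}$. For small $\lambda>0$ this is at most $e^{-c_2n}$, with $c_2>0$ independent of $\gamma$.

The logarithm of each summand has first derivatives of total absolute value at most $(2r\beta+\lambda)n$. Its second derivatives have total absolute value at most $2r\beta^2n^2$. Thus $\sum_{i,l}|\partial_i\partial_lZ|\le C_1n^2Z$, with $C_1$ independent of $\gamma$. Gaussian interpolation and Grönwall's inequality give
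$$\mathbb EZ(\hat Y)\le e^{CC_1\gamma n}\,\mathbb EZ(Y).$$
For small $\gamma$ this tends to $0$. By Markov's inequality, $f(\sigma)\ge v$ with high probability. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. □

## 7. Comparing the plateaus with the maximum

Both remaining theorems follow by splitting a schedule at one point. Take a schedule on $[N]$ of size at most $L$, and $0\le j\le r$. Let $M$ be a uniformly random coordinate of $x_{j+1}$, and let $Z$ be standard normal. Put
$$w=\sup_{\text{couplings}}\mathbb E|ZM|\le1,\qquad V=\mathbb E\max\{H(\sigma'):\sigma'\in\{\pm1\}^N,\ \sigma'_{\mathcal P_{j+1}}=x_{j+1}\}.$$

**Lemma 7.1.** *The value of the schedule is at most $w\sqrt{\xi_j'(q_{j+1})}+V+o(1)$ as $N\to\infty$.*

*Proof.* The numbers $\psi_i'(\Delta_i)=\xi_i'(q_{i+1})-\xi_{i-1}'(q_i)$, for $i\le j$, sum to $\xi_j'(q_{j+1})$. By Lemma 3.3,
$$\sum_{i\le j}\Gamma_i\le\mathbb E\Big[M_{j+1}\sum_{i\le j}\sqrt{\psi_i'(\Delta_i)}\,Z_i\Big]\le w\sqrt{\xi_j'(q_{j+1})}.$$
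The walk started at stage $j+1$ ends in the set defining $V$. So Lemma 6.1 gives $\sum_{i>j}\Gamma_i\le V+o(1)$. □

*Proof of Theorem 1.2.* We first bound $V$. For $0\le t\le1$, Corollary 2.3 with one block gives
$$\mathbb E\max_{\sigma'}[H(\sigma')+t\langle z,\sigma'\rangle]\le\sqrt{1+t^2}\,\mathrm{OPT}_k+o(1).$$
The law of $H$ is invariant under signed permutations of the coordinates. So we may rearrange $z$ to align its signs and magnitudes with those of $x_{j+1}$. By symmetry within cells, a uniformly chosen maximizer in the definition of $V$ has mean $x_{j+1}$. The left side is therefore at least $V+tw-o(1)$. Since $\mathrm{OPT}_k<1.2$, taking $t=w/1.2$ gives
$$V\le\mathrm{OPT}_k-w^2/2.4+o(1).\tag{8}$$

Next we bound $w$ from below in terms of $q=q_{j+1}=\mathbb EM^2$. Always $w\ge0.79\,\mathbb E|M|\ge0.79q$. We claim that $w\ge5kq$ whenever $q\le q^\circ$, where $q^\circ=\Pr[|Z|\ge10k]/(98k^2)$.

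This is clear if $\mathbb E|M|\ge7kq$. Otherwise the event $|M|\ge1/(14k)$ has probability at most $98k^2q$. It contributes at least $q/2$ to $\mathbb EM^2$, and hence to $\mathbb E|M|$. Coupling it inside the event $|Z|\ge10k$ proves the claim.

Put $q^*=q^\circ/(50k^2)$. The two lower bounds give $w\ge5k\sqrt{q^*q}$ for all $q\ge q^*$. Choose $j$ with $q_j<q^*\le q_{j+1}$. Since $d<k$ and $k\ge3$,
$$\xi_j'(q)\le k\big(q^{k-1}-(q-q_j)^{k-1}\big)\le k^2q^*q\le w^2/25.$$
By Lemma 7.1 and (8), the value of the schedule is at most $\mathrm{OPT}_k-w^2/5+o(1)$. So we may take $c_k=(q^*)^2/10$.

Now suppose $T\ll m$ along a subsequence. Along a further subsequence, $n^d\ll m=O(n^{d+1})$ for some $1\le d<k$. Theorem 1.1(ii) then shows that $T$ queries do not reach $\mathrm{OPT}_k-\varepsilon$. This proves the lower bound $\Omega(m)$.

For the upper bound, write $f$ in $0/1$ variables. It has at most $2^km$ monomials, each of degree at most $k$. After subtracting the constant term, an evaluation is an additive query to this weighted hypergraph. By [4], $O(\frac{m\log n}{\log m})=O(m)$ evaluations determine $f$, and hence a maximizer. □

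*Proof of Theorem 1.3.* Put
$$s(q)=h\Big(\frac{1-\sqrt q}2\Big)=\ln2-\sum_{l\ge1}\frac{q^l}{2l(2l-1)}.$$
This function is decreasing and concave on $[0,1]$.

For the upper bound, the case $\alpha=1$ follows from $E_d\le\mathrm{OPT}_k\le\sqrt{2\ln2}$. Otherwise fix $0<q<1-\alpha$, and choose $j$ with $q_j<q\le q_{j+1}$. Then, uniformly over schedules,
$$\xi_j'(q_{j+1})\le\xi_j'(1)=k\Pr[\mathrm{Bin}(k-1,1-q_j)\le d-1]\to0\qquad(k\to\infty).$$
By concavity, the set defining $V$ has at most $e^{Ns(q)}$ elements. So $V\le\sqrt{2s(q)}$. Apply Lemma 7.1 and let $q\uparrow1-\alpha$.

For the lower bound, we may assume $\alpha>0$. Fix $1-\alpha<q<1$ and a small $\gamma>0$. Use one stage, with the trivial partition and with $\sigma$ of mean $\sqrt q+o(1)$. Then $|U_1|=e^{Ns(q)+o(N)}$. As $N\to\infty$,
$$\psi_1(\Delta_1)\to\Pr[1\le\mathrm{Bin}(k,1-q)\le d],$$
and this probability tends to $1$ as $k\to\infty$.

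For each $u\in U_1$, at most $2e^{Nh(2\gamma)}$ vectors $u'\in U_1$ have $|\langle u,u'\rangle|>\Delta_1-\gamma$. A greedy choice therefore gives $e^{N(s(q)-h(2\gamma))-o(N)}$ vectors whose pairwise covariances are at most $(1-\gamma)^k/N$. Comparison with independent Gaussians gives
$$\liminf_{k\to\infty}E_{k,d}\ge\sqrt{2(s(q)-h(2\gamma))}.$$
Let $\gamma\to0$ and $q\downarrow1-\alpha$. □

## 8. Concluding remarks

For the random functions of Problem 1 with $k\ge3$ and $m\gg n$, near-maximization has the same order of query complexity as reconstruction. Below that order, the best value is constant between consecutive powers of $n$.

Several questions remain. We have not determined the best value at the transitions $T=\Theta(n^d)$ and $T=\Theta(m)$, or when $m=O(n)$. For fixed $k$ we have no closed form for $E_d$, and we do not know which consecutive constants are distinct. Our algorithms use exhaustive search, so they say nothing about what is possible in polynomial time.

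The randomness of the support enters only through Lemma 3.1(i) and (ii). The Gaussian law of the coefficients is used much more heavily. It would be interesting to know whether the same plateaus occur for evaluations of functions with $\pm1$ coefficients, such as random MAX-$k$-XOR instances.

## References

[1] L. Addario-Berry, P. Maillard, The algorithmic hardness threshold for continuous random energy models, Mathematical Statistics and Learning 2 (2019).

[2] A. Auffinger, W.-K. Chen, Parisi formula for the ground state energy in the mixed $p$-spin model, Annals of Probability 45 (2017).

[3] S.G. Bobkov, F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, Journal of Functional Analysis 163 (1999).

[4] N.H. Bshouty, H. Mazzawi, Optimal query complexity for reconstructing hypergraphs, STACS 2010, arXiv:1001.0405.

[5] S. Chatterjee, An error bound in the Sudakov–Fernique inequality, arXiv:math/0510424.

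[6] S. Chatterjee, Disorder chaos and multiple valleys in spin glasses, arXiv:0907.3381.

[7] S.-S. Choi, J.H. Kim, Optimal query complexity bounds for finding graphs, Artificial Intelligence 174 (2010) 551–569.

[8] A. El Alaoui, A. Montanari, M. Sellke, Optimization of mean-field spin glasses, Annals of Probability 49 (2021), arXiv:2001.00904.

[9] Y.E. Erginbas, J.S. Kang, E. Polito, K. Ramchandran, Adaptive sparse Möbius transforms for learning polynomials, arXiv:2602.06246.

[10] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999).

[11] F. Guerra, F.L. Toninelli, The thermodynamic limit in mean field spin glass models, Communications in Mathematical Physics 230 (2002).

[12] R.B. Heckendorn, A.H. Wright, Efficient linkage discovery by limited probing, Evolutionary Computation 12 (2004) 517–545.

[13] B. Huang, M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.

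[14] B. Huang, M. Sellke, Algorithmic threshold for multi-species spherical spin glasses, arXiv:2303.12172.

[15] B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.

[16] R. Latała, Estimates of moments and tails of Gaussian chaoses, Annals of Probability 34 (2006).

[17] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, FOCS 2019.

[18] D. Panchenko, A note on Talagrand's positivity principle, Electronic Communications in Probability 12 (2007).

[19] E. Subag, Following the ground states of full-RSB spherical spin glasses, Communications on Pure and Applied Mathematics 74 (2021).

[20] E. Subag, Free energy landscapes in spherical spin glasses, Duke Mathematical Journal 173 (2024).

[21] M. Talagrand, Transportation cost for Gaussian and other product measures, Geometric and Functional Analysis 6 (1996).
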